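\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\X}{\mathbf X}
\newcommand{\Z}{\mathbf Z}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\hM}{\widehat M}

\title{Arbitrary selection events and a sharp worst-case bound\\ for selective inference with the logistic lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the Gaussian lasso, the discarded variables have no influence on the law of the refitted estimator given the selected model and signs. This article shows how badly that principle can fail in logistic regression when only the selected columns are assumed well conditioned, as in the conditional limit theory of Duchemin and De Castro.

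We prove that one inactive variable, with some appended observations, can impose any prescribed restriction on the sufficient statistic, up to the symmetry that flips all labels. With two variables, $N$ observations and a penalty $o(\sqrt N)$, every symmetric law is a conditional limit law under the global null.

We then determine the worst-case size of confidence sets that are valid given the selected model. For bounded designs and signals, and correct well-conditioned models of fixed size $s$ among $d$ variables, its exact order is $d^s/\sqrt N$, provided $d$ exceeds a constant and $d^s=o(\sqrt N)$. The lower bound concerns the model typically selected under the global null with a penalty $O(\sqrt N)$. These examples use nearly duplicated columns. If one nuisance coefficient may be arbitrarily large, then $O(\log N)$ well-separated columns can force arbitrarily long intervals.
\end{abstract}

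\section{Introduction}

When the same data serve to choose a model and to estimate its parameters, classical confidence statements lose their meaning. Post-selection inference (PSI) restores it by working conditionally on the choice that was made. For the lasso with Gaussian noise this programme has an exact solution \cite{lee}. One reason is that the constraints attached to the discarded variables are independent of the statistic used for inference.

Duchemin and De Castro \cite{sigle} carry the programme over to sparse logistic regression (SLR). They describe the selection event as a nonlinear deformation of a polyhedron, and their procedure SIGLE calibrates tests by sampling from it. They also state conditional central limit theorems (CLTs) and derive confidence regions. Their design assumptions involve only the selected columns. It is natural to hope that the deformation is mild, so that the Gaussian picture survives asymptotically under such assumptions.

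We show that it does not, in three ways. First, the deformation can be arbitrary, even with a single inactive variable. Second, conditioning on a model of size $s$ can inflate confidence intervals by a factor of order $d^s$, the number of possible models, and no selection rule can do worse. Third, excluding nearly collinear columns is not a remedy unless the signal is also restricted.

\subsection{Post-selection inference for sparse logistic regression}

The design $\X\in\R^{N\times d}$ is deterministic, with rows $\mathbf x_i$ and columns $\X_j$. The responses $Y_i\in\{0,1\}$ are independent with means $\sigma(\mathbf x_i^\top\vartheta^*)$, where $\sigma(x)=1/(1+e^{-x})$. The \emph{global null} is $\vartheta^*=0$. For $\lambda>0$, the logistic lasso is
\[
\hat\vartheta\in\arg\min_{\vartheta\in\R^d}\ \sum_{i=1}^N\Big\{\log(1+e^{\mathbf x_i^\top\vartheta})-Y_i\,\mathbf x_i^\top\vartheta\Big\}+\lambda\|\vartheta\|_1 .
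\]
Its residual $r=Y-\sigma(\X\hat\vartheta)$ is unique. As in \cite{sigle}, the selected model and the selection event are
\[
\hM(Y)=\{j:|\X_j^\top r|=\lambda\},\qquad E_M=\{Y\in\{0,1\}^N:\hM(Y)=M\}.
\]

\subsection{Three facts about the selection event}

The Karush--Kuhn--Tucker (KKT) conditions say that $|\X_j^\top r|\le\lambda$ for all $j$, with $\X_j^\top r=\lambda\,\mathrm{sign}(\hat\vartheta_j)$ when $\hat\vartheta_j\ne0$. We use the following standard facts.
\begin{itemize}
\item[(F1)] Let $r$ be the residual of the lasso run on $\X_M$ alone. Then $Y\in E_M$ if and only if $|\X_j^\top r|=\lambda$ for $j\in M$ (\emph{active constraints}) and $|\X_j^\top r|<\lambda$ for $j\notin M$ (\emph{inactive constraints}).
\item[(F2)] For fixed $Y$ and $\lambda$, the solution is continuous in the design at every design of full column rank. Indeed, solutions satisfy $\lambda\|\hat\vartheta\|_1\le N\log2$, and their limit points minimize a strictly convex function.
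\item[(F3)] Replacing $Y$ by $\one-Y$ changes the signs of $\hat\vartheta$ and $r$. Hence $E_M$ is invariant under this map.
\end{itemize}

For the Gaussian lasso with given signs, the inactive constraints involve only the projection of $Y$ orthogonal to the columns of $\X_M$ \cite{lee}. The conditional law of $\X_M^\top Y$ is then a truncated Gaussian that does not depend on the other columns, or on their number.

\subsection{Which guarantee is required?}

We work in the selected model of \cite{fithian,sigle}. For $\X_M$ of full column rank and $\theta\in\R^{|M|}$, let $\Prob_{M,\theta}$ be the logistic law with linear predictor $\X_M\theta$. A \emph{selective confidence region} of level $1-\alpha$ is a map $Y\mapsto\mathcal C(Y)$ with
\begin{equation}\label{eq:valid}
\Prob_{M,\theta}\big(\theta\in\mathcal C(Y)\,\big|\,E_M\big)\ge1-\alpha
\end{equation}
for all such $M$ with $E_M\neq\emptyset$ and all $\theta$. Inverting exactly calibrated SIGLE tests gives a region of this kind. A \emph{selective confidence set for the first coefficient} is a map $Y\mapsto\mathcal I(Y)\subseteq\R$ satisfying \eqref{eq:valid} with $\theta_1\in\mathcal I(Y)$ in place of $\theta\in\mathcal C(Y)$. Any region projects to such a set, so lower bounds for $\mathcal I$ apply to $\mathcal C$.

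Three questions guide the paper.
\begin{itemize}
\item {\bf $\mathcal Q_1$: Which selection events, and which conditional limit laws, can occur?}
\item {\bf $\mathcal Q_2$: How large must a selective confidence set be when the selected columns are well conditioned?}
\item {\bf $\mathcal Q_3$: Does it help to assume that all small sets of columns are well conditioned?}
\end{itemize}

\subsection{Related works}

\begin{itemize}
\item PSI in generalized linear models.\\
Taylor and Tibshirani \cite{tt} propose a truncated Gaussian approximation based on the active constraints. The closest work to ours is \cite{sigle}, whose Theorem~1 describes the exact event. Shen, Gregory and Huang \cite{shen} select on linearized data, and Perry, Panigrahi and Witten \cite{perry} randomize through the score. Both change the selection rule, so our lower bounds do not cover them.
\item Non-Gaussian errors.\\
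Tian and Taylor \cite{tian} and Tibshirani et al.\ \cite{trtw} give conditions under which truncated Gaussian pivots are asymptotically uniform. The second paper also has a counterexample in which the dimension diverges. Our examples of limit laws use two variables.
\item Length of selective intervals.\\
With Gaussian noise, Kivaranovic and Leeb \cite{kl} show that the intervals of \cite{lee} typically have infinite expected length, which reflects a heavy tail. Ota \cite{ota} proves an unavoidable inflation of order $\sqrt N$ for a typical interval, given the model and signs, when the model size is proportional to $N$. Our bound concerns typical intervals in well-conditioned models of bounded size. We know of no earlier bound of this type.
\end{itemize}

\begin{table}[ht]
\centering
\begin{tabular}{c||c|c|c}
 & Response & Model size & Conclusion on length\\\hline\hline
\cite{kl} & Gaussian & fixed & infinite mean, for the intervals of \cite{lee}\\
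\cite{ota} & Gaussian & of order $N$ & typical inflation $\sqrt N$, for all procedures\\
This paper & binary & fixed, equal to $s$ & worst-case inflation $d^s$, for all procedures
\end{tabular}
\caption{Lower bounds for confidence intervals after the lasso.}
\end{table}

Three of our tools are borrowed. Producing polynomials from finite differences of a sigmoid is the classical argument for universal approximation \cite{leshno}. Building bad lasso designs from perturbations at separated scales goes back to Mairal and Yu \cite{my}. Our upper bound conditions on nuisance statistics as in \cite{fithian}, after coarsening them, in the spirit of \cite{bj}.

\subsection{Contributions and organization of the paper}

\begin{enumerate}
\item After appending observations, one inactive variable can cut out any set of values of the sufficient statistic allowed by the active constraints and by (F3) (Theorem~\ref{thm:any}). Consequently the hypotheses of \cite[Theorem~2]{sigle} are compatible with every symmetric limit law (Corollary~\ref{cor:law}).
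\item For fixed $s$, we construct bounded designs on which every selective confidence set typically has diameter at least of order $\min(d^s,N)/\sqrt N$ under the global null (Theorem~\ref{thm:lower}).
\item For bounded designs and signals and $d^s=o(\sqrt N)$, we give a region that attains this order on correct well-conditioned models (Theorem~\ref{thm:upper}).
\item When one subgroup has an almost deterministic response, we obtain similar phenomena with well-separated columns (Theorem~\ref{thm:rip} and Corollary~\ref{cor:log}).
\end{enumerate}

\paragraph{Outline.} Sections~\ref{sec:any}, \ref{sec:length} and \ref{sec:rip} answer $\mathcal Q_1$, $\mathcal Q_2$ and $\mathcal Q_3$. Section~\ref{sec:disc} discusses their scope. The proofs are in the Appendix.

\paragraph{Notations.} We write $[s]=\{1,\dots,s\}$, $\one$ for a vector of ones, $\odot$ for the entrywise product and $\preceq$ for the order on symmetric matrices. Results of \cite{sigle} are numbered as in its version of April 2023.

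\section{Selection events with one inactive variable}\label{sec:any}

\subsection{Main result}

Let $\Z\in\R^{n\times s}$ have full column rank, fix $\lambda>0$, and let $\theta(y)$ be the lasso solution for $\Z$ and $y\in\{0,1\}^n$. Up to the symmetry (F3), the responses that give $s$ nonzero coefficients form the set
\[
\mathcal D=\{y:\ \theta_1(y)>0\text{ and }\theta_g(y)\ne0\text{ for all }g\in[s]\}.
\]

\begin{thm}\label{thm:any}
Let $\mathcal A=\{y\in\mathcal D:\Z^\top y\in U\}$ for an arbitrary set $U\subseteq\R^s$, and let $V$ be the number of values taken by $\Z^\top y$. There are $n'\le4V$ and designs $\X\in\R^{(n+n')\times(s+1)}$, arbitrarily close to $\left(\begin{smallmatrix}\Z&\Z_1\\0&0\end{smallmatrix}\right)$, such that for $M=[s]$,
\begin{equation}\label{eq:event}
E_M=\{(y,\one):y\in\mathcal A\}\ \cup\ \{(\one-y,0):y\in\mathcal A\}.
\end{equation}
\end{thm}

For almost every $\Z$ the map $y\mapsto\Z^\top y$ is injective. Then $\mathcal A$ can be any subset of $\mathcal D$, at the price of exponentially many extra rows. In this sense condition (c) of \cite[Theorem~1]{sigle}, which expresses the inactive constraints, has no further structure to exploit.

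\subsection{Conditional limit laws}

For $M=\{1\}$, the statistic of \cite[Theorem~2]{sigle} is
\[
W_N=\frac{\X_1^\top(Y-\overline\pi)}{\big(\sum_i\X_{i1}^2\,\overline\pi_i(1-\overline\pi_i)\big)^{1/2}},\qquad\overline\pi=\mathbb E[Y\mid E_M].
\]
That theorem asserts that $W_N$ is asymptotically standard normal given $E_M$. Its hypotheses are that $\X_1$ has bounded entries and squared norm of order $N$, that the $\overline\pi_i(1-\overline\pi_i)$ are bounded below, and that a sum whose $i$-th term carries the factor $|1-2\overline\pi_i|$ is $o(N)$. Under the global null, (F3) gives $\overline\pi=\one/2$, so the last two hypotheses always hold.

The theorem therefore needs a correction. With $d=1$, $\X_1=\one$ and $\lambda=\sqrt N/2$, the limit is a Gaussian conditioned on $\{|z|\ge1\}$. (The proof in \cite{sigle} uses variances of absolute values where variances are needed.) One might expect that allowing truncated Gaussian limits would repair the statement. The next result rules this out.

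\begin{cor}\label{cor:law}
Suppose that $2\lambda_N/\sqrt N\to\kappa\in[0,\infty)$. Let $\nu$ be any symmetric probability measure on $\{z\in\R:|z|\ge\kappa\}$, and let $p_N\to0$. There are designs in $[-2,2]^{N\times2}$ satisfying all hypotheses of \cite[Theorem~2]{sigle} for $M=\{1\}$ and $\vartheta^*=0$, such that $\Prob(E_M)\ge p_N$ for large $N$ and the law of $W_N$ given $E_M$ converges to $\nu$. For a weakly dense set of such measures $\nu$, one can also have $\liminf\Prob(E_M)>0$.
\end{cor}

\section{The worst-case size of selective confidence sets}\label{sec:length}

\subsection{A lower bound}

Section~\ref{sec:any} controls one selection event, whose probability may be small. The next construction controls the event that is typically observed.

\begin{thm}\label{thm:lower}
Let $s\ge1$ and $\alpha\in(0,1/4)$. There are constants $c,d_0,N_0>0$, depending only on $(s,\alpha)$, with the following property. For all $N\ge N_0$, $d\ge d_0$ and $0<\lambda\le c\sqrt N$, there is a design $\X\in[-1,1]^{N\times d}$ such that every selective confidence set $\mathcal I$ of level $1-\alpha$ for the first coefficient satisfies
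\[
|\hM|=s,\qquad\frac N{2s}\,\mathrm{Id}\preceq\X_{\hM}^\top\X_{\hM}\preceq\frac Ns\,\mathrm{Id},\qquad
\mathrm{diam}\,\mathcal I(Y)\ge c\,\frac{\min(d^s,N)}{\sqrt N}
\]
with probability at least $1-4\alpha$ under the global null.
\end{thm}

Multiplying $\X$ and $\lambda$ by the same constant covers any penalty $O(\sqrt N)$. Under the global null every model is correctly specified, and unadjusted intervals have length of order $N^{-1/2}$. Yet selective intervals need not shrink at all once $d$ reaches the order $N^{1/(2s)}$.

The design consists of $s$ groups of nearly identical columns, which differ on only $3s$ observations. The lasso takes one column from each group. We arrange that the $s$ chosen indices are successive digits of an expansion of the fitted coefficients, in a base of order $d$. The selected model then confines the sufficient statistic to a slab of width about $\sqrt N/d^s$. Discreteness is what makes this possible: the responses on the $3s$ special rows take finitely many values, and providing one column for each sign pattern cancels their noise exactly.

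\subsection{A matching upper bound}

Let $M=\hM(Y)$, $s=|M|$ and $T(Y')=\X_M^\top Y'$. For $g\in[s]$, the \emph{$g$-tube} of $Y$ is
\[
\{Y'\in E_M:\ \lfloor T_h(Y')\rfloor=\lfloor T_h(Y)\rfloor\text{ for all }h\ne g\}.
\]
Let $\mathcal C(Y)$ be the set of $\theta$ such that, for every $g$, both events $\{T_g(Y')\le T_g(Y)\}$ and $\{T_g(Y')\ge T_g(Y)\}$ have probability greater than $\alpha/(2s)$ when $Y'$ follows $\Prob_{M,\theta}$ conditioned on the $g$-tube of $Y$. These $2s$ probabilities are valid conditional $p$-values, so $\mathcal C$ satisfies \eqref{eq:valid}.

\begin{thm}\label{thm:upper}
Suppose that the entries of $\X$ and of $\X\vartheta^*$ are at most $K$ in absolute value. For $\gamma>0$, let $\mathcal M$ be the family of models $M$ of size $s$ such that $\X_M^\top\X_M\succeq\gamma N\,\mathrm{Id}$ and $\X\vartheta^*=\X_M\theta^*_M$ for some $\theta_M^*$. There is $C=C(s,K,\gamma)$ such that, for all $\lambda>0$ and all $\delta\in(0,1)$ with $2sd^s\le\delta\sqrt N$,
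\[
\Prob_{\vartheta^*}\Big(\hM\in\mathcal M,\ \sup_{\theta\in\mathcal C(Y)}\|\theta-\theta^*_{\hM}\|_\infty>\frac{2d^s}{\delta\sqrt N}\log\frac{2s}{\alpha\delta}\Big)\le C\delta .
\]
The same bound holds if the lasso is replaced by any other selection rule $Y\mapsto\hM(Y)$.
\end{thm}

Together, Theorems~\ref{thm:lower} and \ref{thm:upper} identify the worst-case order $d^s/\sqrt N$, with no logarithmic gap, for fixed $s$, $d\ge d_0$ and $d^s=o(\sqrt N)$. By this criterion the logistic lasso is as costly as an arbitrary selection rule.

\section{Designs with well-separated columns}\label{sec:rip}

The previous designs have nearly collinear columns. A subgroup in which all responses agree can play the same role.

\begin{thm}\label{thm:rip}
Let $n,m,k\ge1$, let $q>m$ be a power of two, and set $n'=(k+1)q$. Let $0<\lambda<n'/2$. Let $f$ map $\{0,\dots,n\}$ to subsets of $\{3,\dots,m+2\}$. Assume that $f(t)=\emptyset$ for $t\le n/2+\lambda$, and that $f(t)\neq f(t+1)$ for at most $k$ values of $t$. There is a design $\X\in[-4,4]^{(n+n')\times(m+2)}$ such that:
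\begin{enumerate}
\item its first $n$ rows equal $(1,0,\dots,0)$, and on the other rows $\X_{i1}\ge0$ and $\X_{i2}\ge1$;
\item $\X_M^\top\X_M\succeq\frac{\min(n,n')}{|M|+2}\,\mathrm{Id}$ for every $M$;
\item if the last $n'$ responses equal one and $t=\sum_{i\le n}Y_i$, then $\hM(Y)\setminus\{1\}=\{2\}\cup f(t)$, and $1\in\hM(Y)$ whenever $t>n/2+\lambda$.
\end{enumerate}
\end{thm}

For example, take $m=1$, $q=2$ and $k=n$. This gives a bounded design with three columns and bounded condition number on which, for responses as in item~3 with $t>n/2+\lambda$, the third variable is selected exactly when $t$ is prime. With more columns, the model can spell out $t$ in binary.

\begin{cor}\label{cor:log}
Let $\lambda=o(N)$ and $d=\lceil\log_2N\rceil+2$. For large $N$ there is a design in $[-4,4]^{N\times d}$, with $\X_M^\top\X_M\succeq\frac N{4(|M|+2)}\,\mathrm{Id}$ for every $M$, such that the following holds. For each $\ell>0$, if $\beta^*$ is large enough in terms of $N$, $\lambda$ and $\ell$, then under $\vartheta^*=(1,\beta^*,0,\dots,0)$ every selective confidence set of level $1-\alpha$ for the first coefficient has diameter at least $\ell$ with probability at least $1-2\alpha-o(1)$.
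\end{cor}

Without conditioning, the first coefficient could be estimated here at the rate $N^{-1/2}$.

\section{Discussion and final remarks}\label{sec:disc}

\paragraph{Consequences for SIGLE.} Tests calibrated under the exact conditional law keep their level on all our designs, and Corollary~\ref{cor:law} supports the decision in \cite{sigle} to calibrate them that way. What cannot be guaranteed is their precision. The radius in \cite[Proposition~8]{sigle} involves the inverse of a lower bound on the conditional covariance of $Y$. Theorem~\ref{thm:lower} shows that, for regions satisfying \eqref{eq:valid}, no bound in terms of the selected columns alone can give the rate $N^{-1/2}$.

\paragraph{Scope.} Our designs are finely tuned, and we make no claim about random designs. In each of them the full Fisher information matrix is nearly singular, either because columns almost coincide or because some responses are almost deterministic. So they do not contradict approximations such as \cite{tt} in fixed dimension with nonsingular limiting information. They show that a positive theory needs an assumption linking the inactive columns to the variance of the responses. The lower bounds use \eqref{eq:valid} at parameters under which the observed model is unlikely, and they do not apply to unconditional coverage. Finally, $s$ is fixed in Section~\ref{sec:length}, and we do not address the cost of computing $\mathcal C$.

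\begin{thebibliography}{99}
\bibitem{bj} R.~F. Barber and L.~Janson. Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. \emph{Ann. Statist.} 50, 2022.
\bibitem{sigle} Q.~Duchemin and Y.~De Castro. SIGLE: a valid procedure for selective inference with the generalized linear lasso. arXiv:2203.15348, 2022.
\bibitem{esseen} C.-G. Esseen. On the concentration function of a sum of independent random variables. \emph{Z. Wahrsch. Verw. Gebiete} 9, 1968.
\bibitem{fithian} W.~Fithian, D.~Sun and J.~Taylor. Optimal inference after model selection. arXiv:1410.2597, 2014.
\bibitem{kl} D.~Kivaranovic and H.~Leeb. On the length of post-model-selection confidence intervals conditional on polyhedral constraints. \emph{J. Amer. Statist. Assoc.} 116, 2021.
\bibitem{lee} J.~D. Lee, D.~L. Sun, Y.~Sun and J.~E. Taylor. Exact post-selection inference, with application to the lasso. \emph{Ann. Statist.} 44, 2016.
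\bibitem{leshno} M.~Leshno, V.~Lin, A.~Pinkus and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks} 6, 1993.
\bibitem{my} J.~Mairal and B.~Yu. Complexity analysis of the lasso regularization path. \emph{ICML}, 2012.
\bibitem{ota} H.~Ota. Poisson geometry of selective inference in proportional dimensions. arXiv:2612.41785.
\bibitem{perry} R.~Perry, S.~Panigrahi and D.~Witten. Post-selection inference for penalized M-estimators via score thinning. arXiv:2601.13514, 2026.
\bibitem{shen} Q.~Shen, K.~Gregory and X.~Huang. Post-selection inference in generalized linear models via parametric programming. arXiv:2603.24875, 2026.
\bibitem{tt} J.~Taylor and R.~Tibshirani. Post-selection inference for $\ell_1$-penalized likelihood models. \emph{Canad. J. Statist.} 46, 2018.
\bibitem{tian} X.~Tian and J.~Taylor. Asymptotics of selective inference. \emph{Scand. J. Statist.} 44, 2017.
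\bibitem{trtw} R.~J. Tibshirani, A.~Rinaldo, R.~Tibshirani and L.~Wasserman. Uniform asymptotic inference and the bootstrap after model selection. \emph{Ann. Statist.} 46, 2018.
\end{thebibliography}

\appendix
\section{Proofs}

The constructions involve small parameters $\eta$ and $\eps$. Limits and $O(\cdot)$ terms in these parameters are taken with everything else fixed, including $N$. Since there are finitely many responses and models, one small value works for all of them.

\subsection{Polynomials from sigmoids}

\begin{lemma}\label{lem:poly}
Let $P$ be a polynomial of degree at most $k$ and $\beta_0\in\R$. Assume either that $\beta_0=0$ and $P-P(0)$ is odd, or that $\sigma(-\beta_0)$ is transcendental. Then there are numbers $\gamma_l(\eta)$ such that
\[
\sum_{l=0}^k\gamma_l(\eta)\,\sigma(-\beta-\eta lx)\longrightarrow P(x)\qquad\text{as }\eta\downarrow0,\ \beta\to\beta_0,
\]
locally uniformly in $x$.
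\end{lemma}

\begin{proof}
Let $F(x)=\sigma(-x)$. By the mean value theorem for finite differences,
\[
\eta^{-p}\sum_{l=0}^p(-1)^{p-l}\binom plF(\beta+\eta lx)=x^pF^{(p)}(\beta+\eta ux)
\]
for some $u\in[0,p]$. It is therefore enough that $F^{(p)}(\beta_0)\ne0$ for each monomial $x^p$ of $P$. In the first case, $F(x)=\frac12-\frac12\tanh(x/2)$, and all odd Taylor coefficients of $\tanh$ are nonzero. In the second, $F'=F^2-F$ shows that $F^{(p)}$ is a nonzero polynomial in $F$ with integer coefficients.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:any}}

Let $\Theta_+$ be the finite set of solutions $\theta(y)$ with $\theta_1(y)\ge0$.

\begin{lemma}\label{lem:carve}
Let $v\in\R^s$, and let $P$ have degree at most $k$ with $P-P(0)$ odd. Assume that $P(v^\top\theta)\ne0$ on $\Theta_+$, and that $P(v^\top\theta)<0$ whenever $\theta\in\Theta_+$ has a zero coordinate. Then the conclusion of Theorem~\ref{thm:any} holds for $\mathcal A=\{y\in\mathcal D:P(v^\top\theta(y))>0\}$ with $n'=2k+1$.
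\end{lemma}

\begin{proof}
Obtain $\X_M$ by appending to $\Z$ the rows $\eta lv^\top$, $l=-k,\dots,k$. Write $Y=(y,z)$, and let $\theta^\eta$ and $r$ be the solution and residual of the lasso on $\X_M$. By (F2), $\theta^\eta\to\theta(y)$ as $\eta\to0$. Take $\gamma_l$ from Lemma~\ref{lem:poly} with $\beta_0=0$, and put $\gamma_l=0$ for $l<0$. Fix $\eta$ so small that, for every $Y$, the nonzero coordinates of $\theta(y)$ keep their signs in $\theta^\eta$, and
\[
G(Y)=\sum_l\gamma_l\,\sigma(-\eta lv^\top\theta^\eta)
\]
has the sign of $P(v^\top\theta(y))$ whenever $\theta(y)\in\Theta_+$.

Choose $\eps>0$ with $\eps\sum_l|\gamma_l|<1$. Let $u$ vanish on the first $n$ rows and equal $1+\eps\gamma_l$ on the appended row $l$. For $0<\delta<\lambda/(k+1)$, define
\[
\X_{s+1}=\Big(1+\frac{\delta(k+1/2)}\lambda\Big)\X_1-\delta u .
\]
On the appended rows, $r_l=\sigma(-\eta lv^\top\theta^\eta)-(1-z_l)$. Since $\sigma(x)+\sigma(-x)=1$, we have $\sum_lr_l=k+\frac12-\#\{l:z_l=0\}$. Hence, if $\X_1^\top r=\lambda$,
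\[
\X_{s+1}^\top r=\lambda+\delta\Big(\#\{l:z_l=0\}-\eps\sum_l\gamma_lr_l\Big).
\]
This number exceeds $-\lambda$. It is less than $\lambda$ if and only if $z=\one$ and $G(Y)>0$.

Suppose that $Y\in E_M$ and $\X_1^\top r=\lambda$. Then $\theta^\eta_1\ge0$, so $\theta(y)\in\Theta_+$. By (F1), $z=\one$ and $P(v^\top\theta(y))>0$, so $y\in\mathcal A$. Conversely, if $y\in\mathcal A$ and $z=\one$, then $\theta^\eta$ has no zero coordinate, $\X_1^\top r=\lambda$ and $G(Y)>0$, so $Y\in E_M$. The case $\X_1^\top r=-\lambda$ follows from (F3). Finally, $\eta$ and $\delta$ may be taken arbitrarily small.
\end{proof}

We now prove the theorem. The solution $\theta(y)$ is a function of $\Z^\top y$. On $\mathcal D$ the converse also holds, because $\Z^\top y=\lambda\,\mathrm{sign}(\theta)+\Z^\top\sigma(\Z\theta)$. Thus $\mathcal A=\{y:\theta(y)\in\Theta_{\mathcal A}\}$, where $\Theta_{\mathcal A}=\theta(\mathcal A)$.

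If $\theta\in\Theta_{\mathcal A}$ and $\theta'\in\Theta_+\setminus\{\theta\}$, then $\theta\ne\pm\theta'$, since $\theta_1>0$ and $\theta_1'\ge0$. For a generic $v$ we therefore have $v^\top\theta\notin\{0,\pm v^\top\theta'\}$ for all such $\theta,\theta'$. Interpolation gives an odd polynomial $Q$ of degree at most $2V-1$ with $Q(v^\top\theta)=2$ on $\Theta_{\mathcal A}$ and $Q(v^\top\theta)=0$ on $\Theta_+\setminus\Theta_{\mathcal A}$. Apply Lemma~\ref{lem:carve} to $P=Q-1$. \qed

\subsection{Proof of Corollary~\ref{cor:law}}

Let $J$ be a union of $m$ bounded open intervals with disjoint closures contained in $(\kappa,\infty)$. Put $k=4m+1$, $n=N-2k-1$, $\Z=\one\in\R^n$ and $T=\sum_{i\le n}(y_i-\frac12)$. For $T>\lambda$, the solution satisfies $\frac n2\tanh(\theta/2)=T-\lambda$. So for large $N$ there are $0<e_1<\dots<e_{2m}$ such that $2T/\sqrt n\in J$ if and only if $\theta(y)\in\bigcup_i(e_{2i-1},e_{2i})$.

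Apply Lemma~\ref{lem:carve} with $v=1$ and
\[
P(x)=-x\prod_{i=1}^{2m}(x^2-e_i^2)-\eps_0 .
\]
For small $\eps_0>0$ its assumptions hold, and $\mathcal A=\{y:2T/\sqrt n\in J\}$. Let $G$ be standard normal. By \eqref{eq:event} and the CLT, $\Prob(E_M)\to2^{-2k}\,\Prob(G\in J)>0$. On $E_M$ we have $W_N=2T/\sqrt n+o(1)$, so its conditional law tends to the law $\nu_J$ of $G$ given $|G|\in J$. The first column is bounded and $\|\X_1\|_2^2/N\to1$. The other hypotheses hold because $\overline\pi=\one/2$.

Given finitely many atoms in $(\kappa,\infty)$, surround them by short intervals whose Gaussian masses are proportional to their weights. This shows that the laws $\nu_J$ are weakly dense among symmetric laws on $\{|z|\ge\kappa\}$. For general $\nu$, choose $\nu_{J_i}\to\nu$ and use $J_{i(N)}$ at sample size $N$, with $i(N)\to\infty$ slowly enough. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

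Zero rows and zero columns play no role. We may thus assume $d^s\le N$ and build a design with at most $N$ rows and at most $d$ columns. The constants $c_0,c_1,L,C$ below depend only on $(s,\alpha)$.

\paragraph{First step: the main rows.}
Let $n=\lfloor N/s\rfloor-3$, and let the columns of $\Z\in\R^{sn\times s}$ be the indicators of $s$ disjoint blocks of size $n$. Let $T_g$ be the sum of $Y_i-\frac12$ over block $g$, and $S_g=\mathrm{sign}(T_g)$. The lasso on $\Z$ has coefficients $S_gt_g$, where $t_g=t_g(Y)\ge0$ solves $\frac n2\tanh(t_g/2)=(|T_g|-\lambda)_+$. From $x-x^3/3\le\tanh x\le x$ for $x\ge0$, we get
\begin{equation}\label{eq:Tt}
|T_g|\le\lambda+\frac{nt_g}4\ \text{ always},\qquad|T_g|\ge\lambda+\frac{nt_g}4-\frac{nt_g^3}{48}\ \text{ if }t_g>0 .
\end{equation}

Call $Y$ \emph{typical} if $2c_0\sqrt N\le|T_g|\le\sqrt N/c_0$ for all $g$. By the CLT, we can fix $c_0$ so that this has probability at least $1-\alpha/2$ under the global null for large $N$. If $\lambda\le c_0\sqrt N$, there is $L\ge1$ such that typical responses satisfy
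\begin{equation}\label{eq:typ}
\rho/L\le t_g\le L\rho\qquad\text{for all }g\in[s]\text{ and all }\rho\in[N^{-1/2},2N^{-1/2}].
\end{equation}

\paragraph{Second step: a digit expansion.}
Set $b=d/(4^{s+2}L^2)$ and $J=\lfloor bL^2\rfloor+2$. Take $d_0$ so large that $b\ge2L$ and $4^{s+1}J\le d$. For digits $j_1,\dots,j_s\in[J]$, define
\[
\omega_g=(j_g-2)b^{-g},\qquad R_g=\rho-\sum_{h\le g}\omega_ht_h\quad(0\le g\le s).
\]
Fix $\rho\in[N^{-1/2},2N^{-1/2}]$ so that no $R_g$ vanishes, for any response and any digits. Only finitely many values are excluded.

For typical $Y$, the \emph{greedy digits} are defined recursively by $j_g=2+\lfloor R_{g-1}/(b^{-g}t_g)\rfloor$. By induction and \eqref{eq:typ}, they satisfy
\begin{equation}\label{eq:greedy}
2\le j_g\le J,\qquad0<R_g<b^{-g}t_g .
\end{equation}
For any $Y$ and any digits, consider the function of $j\in[J]$
\begin{equation}\label{eq:phi}
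\phi_g(j)=\binom{j-1}2b^{-g}t_g-jR_{g-1},\qquad\phi_g(j)-\phi_g(j-1)=(j-2)b^{-g}t_g-R_{g-1}.
\end{equation}
For typical $Y$ and its greedy digits, \eqref{eq:greedy} shows that $j_g$ is the unique minimizer of $\phi_g$.

\paragraph{Third step: the design.}
Append $3s$ rows, labelled $\mathsf A_h,\mathsf B_h,\mathsf C_h$ for $h\in[s]$. Let $I_g=\{\mathsf A_h,\mathsf B_h:h\le g\}\cup\{\mathsf C_g\}$. For $g\in[s]$ and $j\in[J]$, define a vector $w_{g,j}$ supported on $I_g$ by
\begin{align*}
w_{g,j}(\mathsf A_h)&=2(J+1-j)\,b^{-h}\eps^{6g-3}\quad(h<g),&w_{g,j}(\mathsf A_g)&=\eps+\tbinom{j-1}2b^{-g}\eps^{6g-3},\\
w_{g,j}(\mathsf B_h)&=j\,b^{-h}\eps^{6g-2-3h}\quad(h<g),&w_{g,j}(\mathsf B_g)&=j\,\eps^{3g}.
\end{align*}
The remaining entry $w_{g,j}(\mathsf C_g)$ is determined by
\begin{equation}\label{eq:sum}
\sum_iw_{g,j}(i)=\eps+D\eps^{3g}+\tfrac12j\rho\,\eps^{6g-2}.
\end{equation}
The other entries sum to $\eps+O(\eps^{3g})$. So for a large fixed $D$ and all small $\eps$, the entry $w_{g,j}(\mathsf C_g)$ is positive and $O(\eps^{3g})$.

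The design has one column for each triple $(g,j,\pi)$ with $\pi\in\{-1,1\}^{I_g}$. It equals $\Z_g$ on the main rows and $\pi\odot w_{g,j}$ on the appended rows. Columns are ordered by $g$, and there are at most $4^{s+1}J\le d$ of them.

\paragraph{Fourth step: the lasso computes the digits.}
Let $M=\{(g,j_g,\pi_g):g\in[s]\}$ contain one column from each group, and put $\zeta_i=2Y_i-1$. Let $r$ be the residual of the lasso on $\X_M$. The absolute values $\tilde t_g$ of its coefficients tend to $t_g$ as $\eps\to0$, by (F2). Suppose that the active constraints hold, with $\X_{(g,j_g,\pi_g)}^\top r=\lambda\tilde S_g$ and $\tilde S_g=\pm1$.

Each residual $r_i$ is nonzero and has the sign $\zeta_i$. Hence, up to a term that is the same for all columns of group $g$,
\[
\tilde S_g\,\X_{(g,j,\pi)}^\top r\quad\text{equals}\quad\sum_{i\in I_g}\tilde S_g\pi_i\zeta_i\,w_{g,j}(i)\,|r_i| .
\]
The left side tends to $\lambda$, so it exceeds $-\lambda$ for small $\eps$. By (F1), $Y\in E_M$ if and only if, for each $g$, the pair $(j_g,\pi_g)$ is the unique maximizer of this sum. For every $j$, the unique best pattern is $\pi=\tilde S_g\zeta|_{I_g}$.

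Assume from now on that each $\pi_g$ is this pattern. The linear predictor on an appended row $i$ is then $\zeta_im(i)$, with $m=\sum_g\tilde t_gw_{g,j_g}$, and $2|r_i|=1-\tanh(m(i)/2)$. From the definitions,
\[
m(\mathsf A_h)=\eps\,(t_h+o(1)),\qquad m(\mathsf B_h)=\eps^{3h}(j_ht_h+o(1)),\qquad m(\mathsf C_h)=O(\eps^{3h}).
\]
The rows $\mathsf B_g$ and $\mathsf C_g$ contribute $O(\eps^{6g})$ to $\sum_iw_{g,j}(i)\tanh(m(i)/2)$. Using \eqref{eq:sum}, we find that, up to terms independent of $j$,
\begin{align}
2\sum_iw_{g,j}(i)|r_i|
&=\frac{\eps^{6g-2}}2\Big(j\rho-\binom{j-1}2b^{-g}t_g-j\sum_{h<g}(j_h-2)b^{-h}t_h+o(1)\Big)\notag\\
&=-\frac{\eps^{6g-2}}2\big(\phi_g(j)+o(1)\big).\label{eq:score}
\end{align}
For all small $\eps$, this has two consequences.
\begin{itemize}
\item[(i)] If $Y$ is typical, then $\hM(Y)=\{(g,j_g,S_g\zeta|_{I_g}):g\in[s]\}$, where the $j_g$ are the greedy digits. Indeed, all $t_g$ are positive, so the active constraints hold with $\tilde S=S$, and $j_g$ uniquely minimizes $\phi_g$.
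\item[(ii)] If $M$ is as above with $j_s\ge2$, then \emph{every} $Y'\in E_M$, typical or not, satisfies $\sum_g\omega_gt_g(Y')\le\rho$. Otherwise \eqref{eq:phi} gives $\phi_s(j_s-1)<\phi_s(j_s)$, and \eqref{eq:score} shows that $Y'\notin E_M$.
\end{itemize}
The models in (i) have size $s$ and $\X_M^\top\X_M=n\,\mathrm{Id}+O(\eps^2)$. This gives the first two assertions of the theorem.

\paragraph{Fifth and final step: indistinguishable parameters.}
Fix a model $M$ selected by some typical response, and let $\omega\ge0$ be given by its digits. All groups share the row $\mathsf A_1$, and $\pi_g(\mathsf A_1)=S_g\zeta_{\mathsf A_1}$. So the typical responses in $E_M$ have at most two sign vectors. For each such sign vector $S$, put
\[
\theta^S=\Delta\,\omega\odot S,\qquad\Delta=c_1b^s/\sqrt N .
\]
Let $Y\in E_M$ be typical with signs $S$, and let $Y'\in E_M$ be arbitrary. By \eqref{eq:Tt} and (ii), and then by \eqref{eq:typ} and \eqref{eq:greedy},
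\[
(\theta^S)^\top\big(T(Y')-T(Y)\big)\le\Delta\Big(\frac n4R_s+\frac n{48}\sum_g\omega_gt_g^3\Big)\le\Delta n\rho\Big(\frac{Lb^{-s}}4+\frac{L^2\rho^2}{48}\Big)\le Cc_1 .
\]
Here $R_s$ and $t_g$ refer to $Y$, and we used $\sum_g\omega_gt_g\le\rho$, $n\rho\le2\sqrt N$ and $\rho^2\le4/N\le4b^{-s}$.

Choose $c_1=1/(10C)$. The appended rows add $O(\eps)$ to the log-likelihood ratio of $Y'$ to $Y$. For small $\eps$ we thus have $\Prob_{M,\theta^S}(Y')\le\frac54\Prob_{M,\theta^S}(Y)$. Summing over $Y'\in E_M$ gives
\[
\Prob_{M,0}(Y\mid E_M)=\frac1{|E_M|}\le\frac54\,\Prob_{M,\theta^S}(Y\mid E_M).
\]
Coverage at $\theta^S$ now yields
\[
\Prob_{M,0}\big(Y\text{ is typical with signs }S,\ \theta^S_1\notin\mathcal I(Y)\ \big|\ E_M\big)\le\tfrac54\alpha .
\]
Coverage at zero gives $\Prob_{M,0}(0\notin\mathcal I(Y)\mid E_M)\le\alpha$. The law $\Prob_{M,0}$ is the global null for every $M$, so we may sum over $S$ and $M$. With probability at least $1-\frac\alpha2-\frac52\alpha-\alpha=1-4\alpha$, the response is typical and $\mathcal I(Y)$ contains both $0$ and $\theta_1^S$.

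Finally, $\omega_1t_1=\rho-R_1\ge\rho-L\rho/b\ge\rho/2$, so $\omega_1\ge1/(2L)$. Hence $|\theta_1^S|\ge\Delta/(2L)\ge c\,d^s/\sqrt N$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Here constants depend only on $(s,K,\gamma)$. Fix $M\in\mathcal M$, and write $T=\X_M^\top Y$, $\theta^*=\theta^*_M$, $\Prob=\Prob_{\vartheta^*}=\Prob_{M,\theta^*}$ and $\mu=\mathbb ET$.

\paragraph{First step: a local bound.}
Esseen's inequality \cite{esseen} states that, for every $a>0$, a random vector in $\R^s$ with characteristic function $\varphi$ lies in any given unit cube with probability at most $C_{s,a}\int_{\|\tau\|_2\le a}|\varphi(\tau)|\,d\tau$.

If $\|\theta-\theta^*\|_2\le1$, the variances of the $Y_i$ under $\Prob_{M,\theta}$ are bounded below. For $a=1/(K\sqrt s)$ and $\|\tau\|_2\le a$, the characteristic function of $T$ then satisfies $|\varphi(\tau)|\le\exp(-c\|\X_M\tau\|_2^2)\le\exp(-c\gamma N\|\tau\|_2^2)$. So unit cubes have probability at most $CN^{-s/2}$.

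Let $Q$ be a unit cube containing a point $x$, and let $u$ be a unit vector with $u^\top(x-\mu)=\|x-\mu\|_2$. By Hoeffding's lemma, $\mathbb E\exp(u^\top(T-\mu)/\sqrt N)\le C$. Changing the parameter to $\theta^*+u/\sqrt N$ therefore gives
\begin{equation}\label{eq:local}
\Prob(T\in Q)\le CN^{-s/2}\exp\big(-\|x-\mu\|_2/\sqrt N\big).
\end{equation}

\paragraph{Second step: few responses lie near the end of their tube.}
Put $w=\delta\sqrt N/d^s\ge2s$. For each nonempty $g$-tube $B$, let $q_B$ be the largest number with $\Prob(T_g\ge q_B\mid B)\ge\delta$. Call $Y\in B$ \emph{high} if $T_g(Y)>q_B-w$. We have $\Prob(T_g>q_B\mid B)<\delta$. The values of $T$ on $B\cap\{q_B-w<T_g\le q_B\}$ are covered by at most $w+1$ unit cubes. The $g$-tubes are indexed by points $z\in\mathbb Z^{s-1}$, so \eqref{eq:local} gives
\[
\Prob(Y\in E_M\text{ is high})\le\delta\,\Prob(E_M)+CwN^{-s/2}\sum_{z\in\mathbb Z^{s-1}}e^{-\|z-\mu_{-g}\|_2/\sqrt N}\le\delta\,\Prob(E_M)+\frac{Cw}{\sqrt N},
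\]
where $\mu_{-g}$ is $\mu$ without its $g$-th coordinate. Define \emph{low} responses in the same way with $-T_g$. Sum over $g$, the two directions and the at most $d^s$ models. The probability that $\hM\in\mathcal M$ and $Y$ is high or low in one of its tubes is at most $C\delta$.

\paragraph{Third and final step: distant parameters are rejected.}
Let $Y\in E_M$ be neither high nor low in any of its tubes, and let $\theta=\theta^*+h$. Choose $g$ with $|h_g|=\|h\|_\infty$, and assume by symmetry that $h_g>0$. On the $g$-tube $B$ of $Y$, the sum $\sum_{g'\ne g}h_{g'}T_{g'}$ varies by at most $(s-1)h_g$. The density of $\Prob_{M,\theta}$ with respect to $\Prob$ is proportional to $e^{h^\top T}$. Comparing the events $\{T_g\le q_B-w\}$ and $\{T_g\ge q_B\}$ within $B$, we obtain
\[
\Prob_{M,\theta}\big(T_g(Y')\le T_g(Y)\ \big|\ Y'\in B\big)\le\delta^{-1}e^{-h_g(w-s+1)}\le\delta^{-1}e^{-h_gw/2}.
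\]
This is at most $\alpha/(2s)$ when $\|h\|_\infty\ge\frac2w\log\frac{2s}{\alpha\delta}$, and then $\theta\notin\mathcal C(Y)$. The only property of the sets $E_M$ that we used is that they are disjoint. \qed

\subsection{Proof of Theorem~\ref{thm:rip}}

\paragraph{First step: the design.}
Index the last $n'$ rows by $(l,i)\in\{0,\dots,k\}\times[q]$. Take orthogonal vectors $h_3,\dots,h_{m+2}\in\{-1,1\}^q$ with zero sum from a Sylvester--Hadamard matrix. Choose $x\in[1,2]$ such that $\lambda/(xn')$ is transcendental. On row $(l,i)$, set
\[
\X_1=\eta l,\qquad\X_2=x,\qquad\X_j=x+h_j(i)+\eps\gamma_{j,l}\quad(j\ge3).
\]
The numbers $\gamma_{j,l}$ are chosen below, after $\eta$ and before $\eps$. The first $n$ rows are as in item~1. When $\eta=\eps=0$,
\[
\|\X v\|_2^2=nv_1^2+n'x^2\Big(v_2+\sum_{j\ge3}v_j\Big)^2+n'\sum_{j\ge3}v_j^2 .
\]
If $v$ is supported on $M$, the Cauchy--Schwarz inequality gives $v_2^2\le|M|\{(v_2+\sum_{j\ge3}v_j)^2+\sum_{j\ge3}v_j^2\}$. Hence $\|\X v\|_2^2\ge\min(n,n')\|v\|_2^2/(|M|+1)$, and item~2 holds for small perturbations.

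\paragraph{Second step: the first two columns.}
Let the last $n'$ responses equal one, and let $(\theta^\eta,\beta^\eta)$ solve the lasso on the first two columns. As $\eta\to0$, it tends to $(\theta^0(t),\beta^0)$, where $xn'\sigma(-x\beta^0)=\lambda$ and $\beta^0>0$. The value $\theta^0(t)$ is positive and strictly increasing for $t>n/2+\lambda$, and nonpositive otherwise.

For each $j\ge3$ there is thus a polynomial of degree at most $k$ that is positive at $\theta^0(t)$ when $j\in f(t)$, and negative there otherwise. By Lemma~\ref{lem:poly} with $\beta_0=x\beta^0$, we can fix a small $\eta$ and numbers $\gamma_{j,l}$ such that
\[
G_j(t)=\sum_l\gamma_{j,l}\,\sigma(-x\beta^\eta-\eta l\theta^\eta)
\]
has these same signs. We can also ensure that $\beta^\eta>0$, and that $\theta^\eta>0$ for $t>n/2+\lambda$.

\paragraph{Third and final step: the other columns.}
At $\eps=0$, the residual of $(\theta^\eta,\beta^\eta,0)$ on row $(l,i)$ does not depend on $i$. So $\X_j^\top r=\X_2^\top r=\lambda$ for all $j\ge3$, and this vector is the lasso solution. By (F2), the solution $(\theta,\beta,u)$ for $\eps>0$ converges to it. In particular, for small $\eps$, we have $\X_2^\top r=\lambda$. Also $\X_j^\top r$ is close to $\lambda$, which forces $u_j\ge0$.

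On row $(l,i)$ the residual has the form $\sigma(-\mu_l-\sum_{j\ge3}u_jh_j(i))$, where $\mu_l\to x\beta^\eta+\eta l\theta^\eta$. Expand it in $u$, and use that the $h_j$ are orthogonal with zero sum. This gives
\[
\X_j^\top r-\lambda=-Du_j+O(\|u\|_2^2)+\eps q\,\big(G_j(t)+o(1)\big),
\]
where $D=q\sum_l\sigma'(\mu_l)$ has a positive limit. The left side vanishes whenever $u_j\neq0$, and $u\to0$. So $\|u\|_2=O(\eps)$, and the quadratic term is $o(\eps)$.

If $G_j(t)>0$, the inequality $\X_j^\top r\le\lambda$ forces $u_j>0$, so $j\in\hM$. If $G_j(t)<0$, the right side is negative, so $j\notin\hM$. This proves item~3. \qed

\subsection{Proof of Corollary~\ref{cor:log}}

Take $m=d-2$ and $k=\lceil2\sqrt N\log N\rceil+2$. Let $q$ be the largest power of two with $n'=(k+1)q\le N/2$, and put $n=N-n'$. For large $N$ we have $q>m$ and $\min(n,n')\ge N/4$. Let $f$ assign distinct nonempty sets to the integers $t$ with $|t-n\sigma(1)|\le\sqrt N\log N$, and the empty set to all other $t$. Since $\lambda=o(N)$, Theorem~\ref{thm:rip} applies.

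Suppose that $\beta^*\ge2\log N$. With probability $1-o(1)$, the last $n'$ responses equal one and $t$ lies in this window, so that $\hM=M_t:=\{1,2\}\cup f(t)$.

Now fix $N$, a value $t$ in the window and $\theta\in\R$, and let $\beta^*\to\infty$. Under the parameter $(\theta,\beta^*,0,\dots,0)$, the law of $Y$ given $E_{M_t}$ converges to the uniform law on $\{(y,\one):\sum_iy_i=t\}$. This limit does not depend on $\theta$. For large $\beta^*$, the conditional laws at $\theta=1$ and $\theta=1+\ell$ are therefore within $1/N$ in total variation, for every such $t$. By coverage at these two parameters, $\mathcal I(Y)$ contains both $1$ and $1+\ell$ with conditional probability at least $1-2\alpha-1/N$ under $\vartheta^*$. Averaging over $t$ concludes the proof. \qed

\end{document}
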